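# The Additive Cost of Unspecified Dependence in Marginal Hazards Models When Covariates Vary Within Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal hazards models leave the dependence within a cluster unspecified. Risk bounds usually pay for this by replacing the number of subjects with a smaller effective sample size. We show that the price is only additive when the covariates vary independently within clusters, or do so conditionally on a cluster effect with bounded density ratio. We assume time-independent covariates, bounded log relative risks, nondegenerate follow-up and a fixed number of failure types. Subject to the marginal model, the failure and censoring times in a cluster may depend on each other and on all its covariates in any way.

Suppose there are $n$ independent clusters of $K$ subjects. For every class of log relative risks, the minimax squared error is at most a constant times the sum of $1/n$ and the minimax error for a fixed fraction of $nK$ independent subjects. The term $1/n$ is unavoidable once the class contains a nondegenerate line segment. Suppose further that there are $d$ bounded covariates with covariance bounded below, and that the coefficient vector is $s$-sparse and $\ell_1$-bounded. The SCAD-penalized pseudo-partial likelihood estimator then has squared error of order at most $1/n+s\log d/(nK)$. If $s=O(K)$ or $s=o(\log d)$, it has the oracle property under a signal condition that is necessary, up to a constant, for any method. The proofs rest on a new comparison inequality for empirical processes with arbitrarily dependent bounded multipliers.

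**Key Words and Phrases:** Clustered data, marginal hazards model, minimax risk, oracle property, Rademacher complexity, SCAD.

## 1 Introduction

An investigator who selects risk factors from clustered failure time data has to judge how much information the data contain. A registry of 50 hospitals with 2000 patients each has 100,000 patients but only 50 independent units. If the first number governs model selection, thousands of candidate variables can be examined. If the second does, only a handful can. A frailty model answers the question by assumption, since it makes the patients independent given a hospital effect. The marginal hazards model (Wei, Lin and Weissfeld, 1989; Spiekerman and Lin, 1998) makes no such assumption. It allows contagion, competition for treatment, and dependence that changes with the covariates of every patient in the hospital.

Cai, Fan, Li and Zhou (2005) introduced variable selection for this model by penalizing the pseudo-partial likelihood, and proved an oracle property for the SCAD penalty of Fan and Li (2001). High-dimensional theory followed for independent subjects (Bradic, Fan and Jiang, 2011; Huang et al., 2013) and for clustered data (Wang, Zhou and Qu, 2012; Fang, Ning and Liu, 2017). The latter analyses are designed for clusters of bounded size, as is the work on efficient weighting by Cai and Prentice (1995) and Gray and Li (2002). They do not determine what the additional members of a cluster are worth.

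For $n$ clusters of large size $K$, there are two kinds of results. The first allows general dependence and pays a multiplicative price. Splitting the data into $K$ samples of independent subjects (Janson, 2004; Usunier, Amini and Gallinari, 2005) gives the bounds for a sample of size $n$. For linear panel models with $s$ active covariates out of $d$, Belloni et al. (2016) obtain essentially the squared error $s\log d/(n\iota)$. Their index $\iota$ is set by the covariate with the largest variance inflation, and it can be of order one even when all covariates are independent.

The second kind of result is more favorable but restricts the dependence. Scott and Holt (1982) observed that equicorrelated errors hardly inflate the variance of a slope when the covariate is uncorrelated within clusters. Cai and Yuan (2011) and Yan, Yao and Zhou (2023) proved rates of the form $1/n$ plus the rate for $nK$ independent observations. In their models each cluster has a random curve that is independent of the design points and is observed with independent errors.

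We show that the additive form needs no model for the dependence among the outcomes. The essential assumption concerns only the covariates: within a cluster they are independent, or conditionally independent with bounded density ratio. Under this assumption and standard boundedness conditions, we prove an oracle inequality for the penalized pseudo-partial likelihood that holds for any model and any penalty. It consists of the usual terms for $nK$ independent subjects plus $C/n$. We deduce a comparison of minimax risks for every bounded class of log relative risks. In the sparse linear model, the worst-case order $s\log d/n$ given by multiplicative bounds is replaced by $1/n+s\log d/(nK)$. To our knowledge, no such result for general function classes was available under unrestricted dependence, even for uncensored responses.

Section 2 presents the comparison inequality and the general risk bounds. Section 3 treats variable selection with the SCAD penalty and gives lower bounds. Section 4 contains some closing remarks. The precise conditions and all proofs are in the Appendix.

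## 2 Model Selection under Unspecified Dependence

There are $n$ independent clusters, $K$ subjects in each, and $J$ types of failure. Put $N=nK$. For failure type $j$ of subject $k$ in cluster $i$, let $T_{ijk}$, $C_{ijk}$ and $\mathbf x_{ijk}$ be the failure time, censoring time and covariate. We observe $\mathbf x_{ijk}$, $Z_{ijk}=\min(T_{ijk},C_{ijk})$ and $\delta_{ijk}=I(T_{ijk}\le C_{ijk})$. Let $Y_{ijk}(t)=I(Z_{ijk}\ge t)$. The marginal model is

$$h_{ijk}(t\mid \mathbf x_{ijk})=h_{0j}(t)\exp\{\eta_0(\mathbf x_{ijk})\},\tag{2.1}$$

with unknown baseline hazards $h_{0j}$. The case $\eta_0(\mathbf x)=\beta_0^T\mathbf x$ is the mixed baseline hazards model of Cai et al. (2005), with time-independent covariates.

Let $P_j$ be the distribution of $\mathbf x_{ijk}$, and write $P_jf=\int f\,dP_j$. Additive constants are absorbed by the baseline hazards, so we measure error by the seminorm

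$$\|v\|^2=\sum_{j=1}^J P_j(v-P_jv)^2 .$$

Conditions A–C of the Appendix say the following.

- Model (2.1) holds with $|\eta_0|\le B$, and each failure time is independent of its own censoring time given its own covariate.
- Given a possibly unobserved cluster effect, $\mathbf x_{ij1},\dots,\mathbf x_{ijK}$ are independent and identically distributed (i.i.d.), with density at most $B$ relative to $P_j$.
- An observed failure has probability at least $\rho$. So does remaining at risk to the end of the study, given the covariate.

Throughout, $c$ and $C$ are positive constants that depend only on $B$, $\rho$ and $J$, and may change from line to line. They do not depend on $n$, $K$, the model or the dependence.

### 2.1 The Penalized Criterion

Under working independence, the log pseudo-partial likelihood is

$$\ell(\eta)=\sum_{i,j,k}\delta_{ijk}\Big[\eta(\mathbf x_{ijk})-\log\sum_{i',k'}Y_{i'jk'}(Z_{ijk})\exp\{\eta(\mathbf x_{i'jk'})\}\Big].$$

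Let $\mathcal G$ be a class of functions bounded in absolute value by $B$, and let $\mathrm{pen}:\mathcal G\to[0,\infty)$. We study any measurable maximizer $\hat\eta$ over $\mathcal G$ of

$$\ell(\eta)-N\,\mathrm{pen}(\eta).\tag{2.2}$$

This criterion does not use the cluster labels. We assume that suprema over $\mathcal G$ can be restricted to a countable subclass, as they can in all applications below.

### 2.2 A Comparison Inequality

The main difficulty is to control sums of residuals times functions of the covariates, uniformly over the functions. Our first result does this and does not involve survival times. For covariates $\mathbf x_{ik}$ and multipliers $\xi_{ik}$, define

$$W(f)=\frac1N\sum_{i,k}\big[\xi_{ik}f(\mathbf x_{ik})-E\{\xi_{ik}f(\mathbf x_{ik})\}\big],\qquad R(f)=\frac1N\sum_{i,k}\sigma_{ik}f(\mathbf x_{ik}).$$

The $\sigma_{ik}$ are independent uniform signs, independent of the data. There is one sign for each *subject*, whereas ordinary symmetrization supplies only one for each cluster.

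**Theorem 2.1** *Let $(u_i,\mathbf x_{i1},\dots,\mathbf x_{iK},\xi_{i1},\dots,\xi_{iK})$, $i=1,\dots,n$, be independent, with $|\xi_{ik}|\le1$. Suppose that, given $u_i$, the variables $\mathbf x_{i1},\dots,\mathbf x_{iK}$ are i.i.d. with density $w_i$ relative to a probability measure $P$, where $E(Pw_i^2)\le\chi$. Then for every countable, uniformly bounded family $\mathcal F$, every $\psi:\mathcal F\to[0,\infty)$ and every $t>0$,*

$$E\sup_{f\in\mathcal F}\{W(f)-tPf^2-\psi(f)\}\le E\sup_{f\in\mathcal F}\{4R(f)-\psi(f)\}+\frac{\chi}{4tn}.\tag{2.3}$$

*In particular,*

$$E\sup_{f\in\mathcal F}W(f)\le4E\sup_{f\in\mathcal F}R(f)+\Big(\frac\chi n\sup_{f\in\mathcal F}Pf^2\Big)^{1/2}.\tag{2.4}$$

For i.i.d. covariates, $\chi=1$. Each multiplier may be any bounded function of all the covariates in its cluster and of further randomness. Even so, the complexity of $\mathcal F$ enters only at sample size $N$.

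The proof shows why. Up to a remainder controlled by independent signs, the multipliers of cluster $i$ can be replaced by a single bounded random function $g_i$ of the covariate. Thus arbitrary dependence acts like a random effect. The random effects are independent elements of a Hilbert space, so their average fluctuates by $n^{-1/2}$ in every dimension.

For example, let the covariates consist of $d\ge2$ independent signs, and let $\xi_{ik}$ be the first covariate times a random sign shared by the cluster. The first coordinate of the score then has design effect $K$, and a bound based on the largest design effect gives $\sqrt{\log d/n}$ for the largest coordinate. Inequality (2.4) gives the order $n^{-1/2}+\sqrt{\log d/N}$, for this and every other choice of multipliers.

The coefficient one on the last term of (2.4) cannot be lowered. Let $\mathbf x_{ik}=u_i$ be uniform on $r$ points, so that $\chi=r$. Let $\xi_{ik}$ be an independent shared sign, and let $\mathcal F$ be dense in the unit ball of $L_2(P)$. As $n\to\infty$, $\sqrt n$ times the left side tends to the expected length of a standard normal vector in $\mathbb R^r$, while $E\sup R\le\sqrt{r/N}$. Now let $K$ and $r$ grow.

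### 2.3 Risk Bounds

Let $R_j$ be the process $R$ formed from the covariates of type $j$. For $\eta_1\in\mathcal G$ and $\kappa>0$, write $v=\eta-\eta_1$ and put

$$\mathcal R(\eta_1)=\max_j E\sup_{\eta\in\mathcal G}\big[R_j(v-P_jv)-\kappa\|v\|^2-\kappa\,\mathrm{pen}(\eta)\big]_+ .$$

This is a localized, or offset, Rademacher complexity of the kind that governs estimation from $N$ independent observations (Bartlett, Bousquet and Mendelson, 2005; Liang, Rakhlin and Sridharan, 2015). It does not involve the failure or censoring times.

**Theorem 2.2** *Under Conditions A–C, there are $\kappa\in(0,1]$ and $C$, depending only on $B$, $\rho$ and $J$, such that for every class $\mathcal G$ bounded by $B$ and every nonnegative penalty,*

$$E\|\hat\eta-\eta_0\|^2\le C\inf_{\eta_1\in\mathcal G}\big\{\|\eta_1-\eta_0\|^2+\mathrm{pen}(\eta_1)+\mathcal R(\eta_1)\big\}+\frac Cn .\tag{2.5}$$

The function $\eta_0$ need not belong to $\mathcal G$. Suppose, for example, that $\mathcal G$ is countable, with weights satisfying $\sum_\eta e^{-\Lambda(\eta)}\le1$. If $\mathrm{pen}(\eta)=C\Lambda(\eta)/N$ with $C$ large enough, inequality (A.9) below gives $\mathcal R\le C/N$. The risk is then of the order of $1/n$ plus the index of resolvability of Barron and Cover (1991) at sample size $N$. Applied to a net in a Hölder ball of smoothness $\alpha$ on $[0,1]^p$, this gives the rate $1/n+N^{-2\alpha/(2\alpha+p)}$.

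The comparison with independent data also holds for minimax risks. Fix $P_1,\dots,P_J$ and take the study period to be $[0,1]$. Define

$$\mathcal M(n,K)=\inf_{\tilde\eta}\sup E\|\tilde\eta-\eta_0\|^2 .$$

The infimum is over all estimators. The supremum is over $\eta_0\in\mathcal G$ and all joint distributions satisfying Conditions A–C. Thus $\mathcal M(N,1)$ is the minimax risk for $N$ independent subjects.

**Theorem 2.3** *Let $\rho\le\exp(-e^{2B})$. For every nonempty class $\mathcal G$ bounded by $B$, and all $n$ and $K$,*

$$\mathcal M(N,1)\le\mathcal M(n,K)\le C\Big\{\mathcal M(\lceil cN\rceil,1)+\frac1n\Big\}.\tag{2.6}$$

*If $\mathcal G$ contains the segment joining $\eta$ and $\eta'$, then also $\mathcal M(n,K)\ge c\|\eta-\eta'\|^2/n$.*

No convexity, smoothness or sparsity is required of $\mathcal G$. The upper bound is attained by maximizing the pseudo-partial likelihood over a finite subset of $\mathcal G$.

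## 3 Variable Selection and Practical Considerations

*The SCAD Estimator*

Now let $\eta_0(\mathbf x)=\beta_0^T\mathbf x$ with $\beta_0\in\mathbb R^d$. Let $S$ be the support of $\beta_0$ and $s=|S|$. We write $|\cdot|_q$ for the $\ell_q$ norm. Condition D of the Appendix requires bounded covariates, a covariance matrix bounded below, and $|\beta_0|_1\le B/2$.

The SCAD penalty is defined, for $a>2$, by $p_\lambda(0)=0$ and

$$p'_\lambda(y)=\min\{\lambda,(a\lambda-y)_+/(a-1)\}.$$

Let $\hat\beta$ maximize

$$\mathcal L(\beta)=\ell(\beta)-N\sum_{l=1}^dp_\lambda(|\beta_l|)\quad\text{over }|\beta|_1\le B .$$

A point of this ball is *stationary* if no directional derivative of $\mathcal L$ toward another point of the ball is positive. The *oracle estimator* maximizes $\ell$ among vectors supported on $S$.

**Theorem 3.1** *Under Conditions A–D, there is a constant $C$ such that the following hold whenever $\lambda\ge C\sqrt{\log d/N}$.*

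*(i) $E|\hat\beta-\beta_0|_2^2\le C(1/n+as\lambda^2)$.*

*(ii) Suppose that $\min_{l\in S}|\beta_{0l}|\ge Ca\lambda$. With probability at least*

$$1-C\lambda^{-1}(1/n+s/N)^{1/2},$$

*the maximizer $\hat\beta$ is unique, has support $S$ and equals the oracle estimator. If $a\ge C$, it is on the same event the only stationary point.*

*Choice of the Tuning Parameter*

Fix $a$. For estimation, one may use the value $\lambda=C\sqrt{\log d/N}$ that suits independent subjects. The risk is then of order at most

$$\frac1n+\frac{s\log d}{nK}.\tag{3.1}$$

When $s\log d\ge K$, this is the rate for independent data. Consistency requires only $n\to\infty$ and $s\log d=o(nK)$, so both $s$ and $\log d$ may exceed the number of clusters.

For exact selection, let $b=\min_{l\in S}|\beta_{0l}|$ and suppose that $s=O(K)$ or $s=o(\log d)$. Part (ii), with $\lambda=b/(Ca)$, gives the oracle property when

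$$nb^2\to\infty\qquad\text{and}\qquad nKb^2\ge C'\log d\tag{3.2}$$

for a sufficiently large constant $C'$. The cost $\log d$ of the search is charged to the number of subjects, and not to the number of clusters.

*Optimality*

Neither (3.1) nor (3.2) can be improved, even by methods that use the cluster labels.

**Theorem 3.2** *Let $\rho\le\exp(-e^{2B})$, let the study period be $[0,1]$, and let all covariate entries be independent uniform signs. Consider all joint distributions satisfying Conditions A–D.*

*(i) If $1\le s\le\sqrt d$ and $s^2\log d\le N$, every estimator has maximum mean squared error at least $c(1/n+s\log d/N)$ over vectors with at most $s$ nonzero entries.*

*(ii) Let $n\to\infty$ and $0<b\le B/2$. Suppose that a selector recovers $S$ with probability tending to one, uniformly over these distributions when $\beta_0$ is zero or has a single nonzero entry equal to $b$. Then $nb^2\to\infty$, and $nKb^2\ge c\log d$ for all large $n$.*

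## 4 Concluding Remarks

A design effect describes the variance of one estimated coefficient. Under our conditions it can be of order $K$, so sandwich standard errors are still needed for confidence intervals. The results show that this inflation cannot occur in many directions at once. Its total contribution to the risk is of the order of one parameter estimated from $n$ observations, however large the model.

Theorem 2.1 applies beyond survival analysis. Take the multipliers to be binary labels and $\mathcal F$ to be a class of classifiers of Vapnik–Chervonenkis dimension $V$. With i.i.d. covariates, the training error is then uniformly within order $\sqrt{V/N}+n^{-1/2}$ of its mean, in expectation, under any dependence of the labels within clusters.

Some restriction on the covariates is necessary. If all members of a cluster have identical covariates and outcomes, there are only $n$ observations. Condition B allows bounded differences in case mix and cluster-level factors with a bounded number of levels, none of them rare. It excludes continuous cluster-level covariates. We have not treated time-dependent covariates or a growing number of failure types. The constants in Theorems 2.2–3.2 are not sharp, so the results determine the order of the tuning parameter but not its numerical value.

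## Appendix

**Regularity conditions.** Fix $B\ge1$ and $\rho\in(0,1)$.

(A) The clusters are independent. For all $i,j,k$, the covariate $\mathbf x_{ijk}$ has distribution $P_j$, model (2.1) holds with $|\eta_0|\le B$, and $T_{ijk}$ and $C_{ijk}$ are independent given $\mathbf x_{ijk}$.

(B) For each $j$, cluster $i$ contains a possibly unobserved variable $u_{ij}$ given which $\mathbf x_{ij1},\dots,\mathbf x_{ijK}$ are i.i.d. with density at most $B$ relative to $P_j$.

(C) Follow-up ends at a time $\tau$, so that $C_{ijk}\le\tau$. Moreover, $\Pr(Z_{ijk}=\tau\mid\mathbf x_{ijk})\ge\rho$ and $\Pr(\delta_{ijk}=1)\ge\rho$.

(D) The covariates lie in $[-1,1]^d$ with $d\ge2$. The smallest eigenvalue of $\sum_j\mathrm{cov}(\mathbf x_{ijk})$ is at least $\rho$, and $\eta_0(\mathbf x)=\beta_0^T\mathbf x$ with $|\beta_0|_1\le B/2$.

We use two standard inequalities, in which $\Psi$ is any function of the index $\theta$ that is bounded below. The first is symmetrization. For independent $\mathbf x_k$ and uniformly bounded functions $\phi_\theta$,

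$$E\sup_\theta\Big[\sum_k\{\phi_\theta(\mathbf x_k)-E\phi_\theta(\mathbf x_k)\}-\Psi(\theta)\Big]\le E\sup_\theta\Big[2\sum_k\sigma_k\phi_\theta(\mathbf x_k)-\Psi(\theta)\Big].\tag{A.1}$$

It follows by introducing an independent copy of the sample and assigning half of $\Psi$ to each copy. The second is contraction (Ledoux and Talagrand, 1991; in this form, Meir and Zhang, 2003). For bounded numbers $y_k(\theta)$ and an $A$-Lipschitz function $\phi$,

$$E\sup_\theta\Big[\sum_k\sigma_k\phi\{y_k(\theta)\}-\Psi(\theta)\Big]\le E\sup_\theta\Big[A\sum_k\sigma_ky_k(\theta)-\Psi(\theta)\Big].\tag{A.2}$$

**Proof of Theorem 2.1.** The duality in Step 1 is the idea behind the dense model theorem (Reingold et al., 2008; Gowers, 2010), and is related to the approximation of zonoids by sampling (Bourgain, Lindenstrauss and Milman, 1989). Step 2 is a Lindeberg-type replacement. It chooses the approximation in each cluster against a convex function determined by the other clusters, which keeps the $n$ approximation errors from adding up.

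By monotone convergence, we may assume that $\mathcal F$ is finite. It is an indexed family and may contain repeated members. Define random vectors in $\mathbb R^{\mathcal F}$ by

$$a_i(f)=\sum_k\xi_{ik}f(\mathbf x_{ik}),\qquad r_i(f)=\sum_k\sigma_{ik}f(\mathbf x_{ik}),$$

and let

$$\mathcal Z_i=\big\{\big(KP(gw_if)\big)_{f\in\mathcal F}:\ |g|\le1\big\}.$$

This set depends only on $u_i$. It is convex, and it is compact by weak compactness of $\{|g|\le1\}$ in $L_2(P)$. With $f_\theta=\sum_f\theta_ff$, its support function is

$$\max_{b\in\mathcal Z_i}\theta^Tb=KP(w_i|f_\theta|)=\sum_kE\{|f_\theta(\mathbf x_{ik})|\mid u_i\}.$$

*Step 1: one cluster.* Let $\Phi$ be a convex Lipschitz function on $\mathbb R^{\mathcal F}$. We show that there is a random vector $b_i\in\mathcal Z_i$, depending only on cluster $i$, such that

$$E\Phi(a_i-b_i)\le E\Phi(2r_i).\tag{A.3}$$

Let $b_i$ be the minimizer of $\Phi(a_i-b)$ over $\mathcal Z_i$ with the smallest Euclidean norm. It is a measurable function of $(u_i,a_i)$. The convex conjugate $\Phi^*$ is bounded below and has bounded domain. By the minimax theorem,

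$$\begin{aligned}\Phi(a_i-b_i)&=\min_{b\in\mathcal Z_i}\sup_\theta\{\theta^T(a_i-b)-\Phi^*(\theta)\}\\&=\sup_\theta\Big[\sum_k\xi_{ik}f_\theta(\mathbf x_{ik})-\sum_kE\{|f_\theta(\mathbf x_{ik})|\mid u_i\}-\Phi^*(\theta)\Big]\\&\le\sup_\theta\Big[\sum_k\big(|f_\theta(\mathbf x_{ik})|-E\{|f_\theta(\mathbf x_{ik})|\mid u_i\}\big)-\Phi^*(\theta)\Big].\end{aligned}$$

The multipliers do not appear in the last line. Apply (A.1) conditionally on $u_i$, and then (A.2) with $\phi(y)=|y|$. The expectation of the last line is at most

$$E\sup_\theta\{2\theta^Tr_i-\Phi^*(\theta)\}=E\Phi(2r_i).$$

*Step 2: all clusters.* Put

$$\Phi_0(y)=\max_f\{y(f)/N-\psi(f)\},\qquad\bar\Phi(y)=\{\Phi_0(2y)+\Phi_0(-2y)\}/2 .$$

We construct $e_i=a_i-b_i$ for $i=1,\dots,n$ in turn. Once $e_1,\dots,e_{i-1}$ are defined, apply Step 1 to the nonrandom convex Lipschitz function

$$\Phi_i(y)=E\bar\Phi(e_1+\dots+e_{i-1}+y+2r_{i+1}+\dots+2r_n).$$

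The clusters are independent, so (A.3) says that replacing $2r_i$ by $e_i$ in this sum does not increase the expectation of $\bar\Phi$. With $e=\sum_ie_i$ and $r=\sum_ir_i$, we obtain $E\bar\Phi(e)\le E\bar\Phi(2r)$. Convexity, Jensen's inequality and the symmetry of $r$ now give

$$E\Phi_0(e-Ee)\le\tfrac12E\Phi_0(2e)+\tfrac12\Phi_0(-2Ee)\le E\bar\Phi(e)\le E\Phi_0(4r).\tag{A.4}$$

*Step 3: the random effects.* Consider the range of the linear map $g\mapsto(P(gf))_f$ on $L_2(P)$. For $b$ in this range, let $|b|_*$ be the least $L_2(P)$ norm of a preimage. This is a Hilbert norm, and $|b(f)|\le|b|_*(Pf^2)^{1/2}$.

Since $b_i\in\mathcal Z_i$, we have $|b_i|_*^2\le K^2Pw_i^2$. The $b_i$ are independent, so $\Gamma=|\sum_i(b_i-Eb_i)|_*/N$ satisfies $E\Gamma^2\le nK^2\chi/N^2=\chi/n$. For every $f$,

$$W(f)\le\frac{(e-Ee)(f)}N+\Gamma(Pf^2)^{1/2}\le\frac{(e-Ee)(f)}N+tPf^2+\frac{\Gamma^2}{4t}.$$

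Together with (A.4), this proves (2.3). Taking $\psi=0$ and optimizing over $t$ gives (2.4). ∎

**Proof of Theorem 2.2.** Let $\hat P_j$ denote the average over $(i,k)$ for type $j$. Inside such an average, $Y$ stands for $Y_{ijk}(\tau)$. Put $\|v\|_N^2=\sum_j\min_\mu\hat P_j(v-\mu)^2$. We prove (2.5) with $\|\hat\eta-\eta_0\|^2+\|\hat\eta-\eta_0\|_N^2$ inside the expectation, since this is needed later.

Let $\mathcal E$ be the event that $\hat P_j\delta\ge\rho/2$ and $\hat P_jY\ge\rho/2$ for all $j$. Each of these quantities is an average of $n$ independent variables in $[0,1]$, so $\Pr(\mathcal E^c)\le C/n$. The loss is bounded, and hence $\mathcal E^c$ contributes at most $C/n$.

*Step 1: expansion of the likelihood.* Let $V_{j,t,\eta}(v)$ be the variance of $v$ over the type $j$ risk set at time $t$, with weights proportional to $e^\eta$. On $\mathcal E$, for $t\le\tau$ and $|\eta|\le B$, every subject at risk has weight between $e^{-2B}/N$ and $2e^{2B}/(\rho N)$. Therefore

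$$e^{-2B}\min_\mu\hat P_jY(v-\mu)^2\le V_{j,t,\eta}(v)\le2e^{2B}\rho^{-1}\min_\mu\hat P_j(v-\mu)^2.\tag{A.5}$$

Let $H_j(t)=\int_0^th_{0j}$, and define

$$S_j(t)=\sum_{i,k}Y_{ijk}(t)e^{\eta_0(\mathbf x_{ijk})},\qquad\hat H_j(t)=\sum_{i,k}\frac{\delta_{ijk}I(Z_{ijk}\le t)}{S_j(Z_{ijk})}.$$

Put $\xi_{ijk}=\delta_{ijk}-e^{\eta_0(\mathbf x_{ijk})}H_j(Z_{ijk})$, and define $\hat\xi_{ijk}$ in the same way with $\hat H_j$. Then $\hat P_j\hat\xi=0$. Taylor's formula gives

$$\frac{\ell(\eta_0+v)-\ell(\eta_0)}N=\sum_j\{\hat P_j\hat\xi v-D_j(v)\},$$

where

$$D_j(v)=\frac1N\sum_{i,k}\delta_{ijk}\int_0^1(1-y)V_{j,Z_{ijk},\eta_0+yv}(v)\,dy .$$

Let $c_1=\rho e^{-2B}/8$. By (A.5), on $\mathcal E$ and for $|\eta_0+v|\le B$,

$$2c_1\min_\mu\hat P_jY(v-\mu)^2\le D_j(v)\le C\min_\mu\hat P_j(v-\mu)^2.\tag{A.6}$$

*Step 2: the baseline hazards.* Condition C gives $e^{\eta_0(\mathbf x_{ijk})}H_j(\tau)\le\log(1/\rho)$, so $|\xi_{ijk}|\le C$. Condition A gives $E(\xi_{ijk}\mid\mathbf x_{ijk})=0$. Let

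$$M_{ijk}(t)=\delta_{ijk}I(Z_{ijk}\le t)-e^{\eta_0(\mathbf x_{ijk})}H_j(Z_{ijk}\wedge t).$$

For fixed $(j,k)$, the sum $\sum_iM_{ijk}$ is a martingale in the filtration generated by these $n$ independent observations alone. Its variance is at most $n$. By the inequalities of Doob and Minkowski, $M_j=\sum_{i,k}M_{ijk}$ satisfies $E\sup_tM_j(t)^2\le4nK^2$.

On $\mathcal E$ we have $\hat H_j(t)-H_j(t)=\int_0^tdM_j/S_j$. Since $1/S_j$ is nondecreasing, this is at most $2\sup_t|M_j(t)|/S_j(\tau)$ in absolute value. Also $S_j(\tau)\ge e^{-B}\rho N/2$. Hence $\zeta_j=\max_{i,k}|\hat\xi_{ijk}-\xi_{ijk}|$ satisfies

$$E\{\zeta_j^2I(\mathcal E)\}\le C/n.\tag{A.7}$$

*Step 3: the basic inequality.* Fix $\eta_1\in\mathcal G$. Put $\hat v=\hat\eta-\eta_1$ and $q_j=\eta_1-\eta_0-P_j(\eta_1-\eta_0)$. Since $\hat\eta$ maximizes (2.2),

$$\sum_jD_j(\hat\eta-\eta_0)+\mathrm{pen}(\hat\eta)\le\sum_j\{\hat P_j\hat\xi\hat v+D_j(\eta_1-\eta_0)\}+\mathrm{pen}(\eta_1).$$

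Work on $\mathcal E$. Let $\mu_j\in[-2B,2B]$ attain the left-hand minimum in (A.6) for $v=\hat\eta-\eta_0$, and put $f_j=\hat\eta-\eta_0-\mu_j-q_j$. Then $f_j$ belongs to the family

$$\mathcal F=\{\eta-\eta_1-\mu:\ \eta\in\mathcal G,\ |\mu|\le4B\},$$

whose members are bounded by $6B$.

Let $W_j$ and $W_j'$ be the process $W$ for type $j$, with multipliers $\xi_{ijk}$ and $\rho/2-Y_{ijk}(\tau)$ respectively. Let $\alpha=c_1\rho/2$. By (A.6), the inequality $(f+q)^2\ge f^2/2-q^2$ and Condition C,

$$\begin{aligned}D_j(\hat\eta-\eta_0)&\ge c_1\hat P_jYf_j^2-2c_1\hat P_jq_j^2\\&\ge\alpha\hat P_jf_j^2+\alpha P_jf_j^2-c_1W_j'(f_j^2)-2c_1\hat P_jq_j^2 .\end{aligned}$$

Also $D_j(\eta_1-\eta_0)\le C\hat P_jq_j^2$, and

$$\hat P_j\hat\xi\hat v=\hat P_j\hat\xi f_j\le W_j(f_j)+\tfrac\alpha2\hat P_jf_j^2+C\zeta_j^2 .$$

Define $\psi(\eta)=\{\alpha\|\eta-\eta_1\|^2/4+\mathrm{pen}(\eta)\}/(2J)$ and

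$$U_j=\sup_{\mathcal F}\{W_j(f)-\tfrac\alpha4P_jf^2-\psi(\eta)\},\qquad U_j'=\sup_{\mathcal F}\{c_1W'_j(f^2)-\tfrac\alpha4P_jf^2-\psi(\eta)\}.$$

We have $\sum_jP_jf_j^2\ge\|\hat v\|^2$ and $\sum_j\hat P_jf_j^2\ge\|\hat v\|_N^2$. The preceding inequalities therefore give, on $\mathcal E$,

$$\tfrac\alpha2\|\hat v\|_N^2+\tfrac\alpha4\|\hat v\|^2\le\mathrm{pen}(\eta_1)+\sum_j(U_j+U_j')+C\sum_j(\zeta_j^2+\hat P_jq_j^2).\tag{A.8}$$

Taking $\eta=\eta_1$ and $\mu=0$ shows that $\mathrm{pen}(\eta_1)+\sum_j(U_j+U_j')\ge0$ everywhere. Its expectation on $\mathcal E$ is thus at most its full expectation.

*Step 4: comparison with independent signs.* Apply Theorem 2.1 with $\chi=B$, after rescaling the multipliers, and use half of the term $\alpha P_jf^2/4$ to supply $tPf^2$. For $U_j'$, apply it to the functions $f^2$, noting that $P_jf^4\le36B^2P_jf^2$. Then use (A.2), since $y^2$ is $12B$-Lipschitz on $[-6B,6B]$. Each of $EU_j$ and $EU_j'$ is at most

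$$E\sup_{\mathcal F}\{AR_j(f)-\tfrac\alpha8P_jf^2-\psi(\eta)\}+C/n,$$

where in each case $A$ depends only on $B$ and $\rho$.

Write $f=(v-P_jv)+m$, with $v=\eta-\eta_1$ and $m$ constant. Then $P_jf^2\ge m^2$, and

$$E\sup_m\{AmR_j(1)-\alpha m^2/8\}\le C/N .$$

For small enough $\kappa$, both expectations are thus at most $C\mathcal R(\eta_1)+C/n$. Finally, $E\sum_j\hat P_jq_j^2=\|\eta_1-\eta_0\|^2$. The result follows from (A.7), (A.8) and the triangle inequality. ∎

**Proof of Theorem 2.3.** The first inequality in (2.6) holds because independent subjects can be grouped into clusters.

*Step 1: countable classes.* Let $\theta=\kappa/(4B)$ and $f=v-P_jv$, so that $\theta|f|\le1$. Condition on the $u_{ij}$, and use Condition B and the bound $\cosh y\le1+y^2$ for $|y|\le1$. This gives

$$E\exp\{\theta NR_j(f)\}\le\exp(N\theta^2B\|v\|^2)\le\exp(\theta\kappa N\|v\|^2/2).$$

For countable $\mathcal G$, Jensen's inequality yields

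$$\mathcal R(\eta_1)\le\frac1{\theta N}\log\Big(1+\sum_{\eta\in\mathcal G}\exp\big[-\theta\kappa N\{\tfrac12\|\eta-\eta_1\|^2+\mathrm{pen}(\eta)\}\big]\Big).\tag{A.9}$$

*Step 2: the upper bound.* We use local packing numbers, as in Le Cam (1973) and Birgé (1983). Put $N'=\lceil cN\rceil$, with $c$ chosen below. If $cN<1$, the bound is trivial because the loss is bounded. So assume $cN\ge1$, in which case $N'\le2cN$.

For $\eta\in\mathcal G$, consider $N'$ independent subjects with independent failure types, constant hazards $\exp\{\eta(\mathbf x)-P_j\eta\}$ and censoring at time 1. Conditions A–C hold because $\rho\le\exp(-e^{2B})$. For one observation with log hazards $y$ and $y'$, the Kullback–Leibler divergence is

$$\Pr\nolimits_y(\delta=1)\{e^{y'-y}-1-(y'-y)\}\le C(y-y')^2.$$

The divergence between the samples under $\eta$ and $\eta'$ is therefore at most $CN'\|\eta-\eta'\|^2$.

Let $\epsilon^2=8\mathcal M(N',1)+1/N'$. Let $Q(r)$ be the largest size of a subset of $\mathcal G$ that has pairwise distances exceeding $r$ and lies in a ball of radius $4r$ centered in $\mathcal G$. For $r\ge\epsilon$, the minimax error probability for identifying a point of such a set is at most $4\mathcal M(N',1)/r^2\le1/2$. Fano's inequality and $N'r^2\ge1$ then give

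$$\log Q(r)\le C_1N'r^2\qquad(r\ge\epsilon),$$

where $C_1$ does not depend on $c$.

Let $\mathcal G_\epsilon$ be a maximal subset of $\mathcal G$ with pairwise distances exceeding $\epsilon$. Within $\mathcal G$, a ball of radius $4r$ is covered by $Q(r)$ balls of radius $r$. Hence a ball of radius $4^m\epsilon$ contains at most

$$\prod_{l=0}^{m-1}Q(4^l\epsilon)\le\exp(2C_1N'16^{m-1}\epsilon^2)$$

points of $\mathcal G_\epsilon$. In particular, $\mathcal G_\epsilon$ is finite.

Choose $c$ so that $(2C_1+1)N'\le\theta\kappa N/2$. Apply (A.9) to $\mathcal G_\epsilon$ with zero penalty and with $\eta_1\in\mathcal G_\epsilon$ within $\epsilon$ of $\eta_0$. Split the sum into the ball of radius $4\epsilon$ and the shells $4^{m-1}\epsilon<\|\eta-\eta_1\|\le4^m\epsilon$ for $m\ge2$. It is at most

$$\exp(2C_1N'\epsilon^2)+\sum_{m\ge2}\exp(-16^{m-1}).$$

Thus $\mathcal R(\eta_1)\le C\epsilon^2$, and Theorem 2.2 bounds the risk by $C(\epsilon^2+1/n)$. Since $1/N'\le C/n$, this proves (2.6).

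*Step 3: an unfavorable dependence.* We use the representation of two distributions with bounded likelihood ratio through one biased coin, as in Kairouz, Oh and Viswanath (2017). Let $\eta$ and $\tilde\eta$ be bounded by $B$, with $\sup|\eta-\tilde\eta|\le b$ and $0<\varepsilon=e^Bb\le1/2$. Take independent covariates, unit baseline hazards and censoring at time 1.

Let $p_{\mathbf x}$ and $\tilde p_{\mathbf x}$ be the conditional densities of $(Z,\delta)$ under $\eta$ and $\tilde\eta$. Their log ratio is at most $(1+e^B)b\le2\varepsilon$ in absolute value. Hence $|p_{\mathbf x}-\tilde p_{\mathbf x}|\le\varepsilon(p_{\mathbf x}+\tilde p_{\mathbf x})$, and

$$p^\pm_{\mathbf x}=\frac{p_{\mathbf x}+\tilde p_{\mathbf x}}2\pm\frac{p_{\mathbf x}-\tilde p_{\mathbf x}}{2\varepsilon}$$

are probability densities.

Each cluster draws one sign, independently of its covariates. All its observations are then drawn independently from the densities with that sign. If the sign is positive with probability $(1+\varepsilon)/2$, the marginal densities are $p_{\mathbf x}$. If it is positive with probability $(1-\varepsilon)/2$, they are $\tilde p_{\mathbf x}$. Extend the censored failure times beyond 1 by exponential variables with the appropriate rates. Both distributions then satisfy Conditions A–C.

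Under both hypotheses, the observed data arise from the $n$ signs by the same mechanism. The Hellinger affinity between the two distributions of the signs is $(1-\varepsilon^2)^{n/2}$. So, whatever $K$ is, the two error probabilities of any test sum to at least

$$\tfrac12(1-e^{2B}b^2)^n.\tag{A.10}$$

Take $\tilde\eta=\eta+t(\eta'-\eta)$ with $t=(4Be^B\sqrt n)^{-1}$, and $b=2Bt$. Then (A.10) is at least $3/8$. The usual reduction from estimation to testing gives $\mathcal M(n,K)\ge\frac3{64}t^2\|\eta-\eta'\|^2$. ∎

**Proof of Theorem 3.1.** (i) Apply Theorem 2.2 with $\eta_1=\eta_0$. Put $\Delta=\beta-\beta_0$ and $v(\mathbf x)=\Delta^T\mathbf x$. Then $\|v\|^2\ge\rho|\Delta|_2^2$ and $R_j(v-P_jv)=G^T\Delta$, where

$$G=N^{-1}\sum_{i,k}\sigma_{ik}(\mathbf x_{ijk}-E\mathbf x_{ijk}).$$

Hoeffding's inequality gives $\Pr(|G_l|>y)\le2e^{-Ny^2/8}$.

We bound the supremum in $\mathcal R(\eta_0)$ one coordinate at a time. A coordinate in $S$ contributes at most $G_l^2/(4\kappa\rho)$, which has mean at most $C/N$. Since $p_\lambda(y)\ge\lambda\min(y,\lambda)$, we have

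$$\rho y^2+p_\lambda(y)\ge\rho(\lambda y+y^2)/2 .$$

A coordinate outside $S$ therefore contributes at most $(|G_l|-\kappa\rho\lambda/2)_+^2/(2\kappa\rho)$. By the choice of $\lambda$, this has mean at most $C/(Nd)$. Thus $\mathcal R(\eta_0)\le C(s+1)/N$. Also $\mathrm{pen}(\eta_0)\le s(a+1)\lambda^2/2$, and (i) follows.

(ii) *Step 1: a maximal inequality.* Consider $M$ functions bounded by 1 and multipliers bounded by 1. Apply (2.3) to these functions, their negatives and the zero function. Take $t=n^{-1/2}$, $\psi=0$ at the zero function, and $\psi=y=\{32\log(2M)/N\}^{1/2}$ otherwise. Hoeffding's inequality gives $E(4\max|R(f)|-y)_+\le C/\sqrt N$, so

$$E\big(\max_f|W(f)|-y\big)_+\le C/\sqrt n.\tag{A.11}$$

*Step 2: a good event.* Let $L=-\ell/N$. Let $\beta^o$ minimize $L$ over vectors supported on $S$ with $|\beta|_1\le B$, and put $v^o(\mathbf x)=(\beta^o-\beta_0)^T\mathbf x$. For this class with zero penalty, the calculation in (i) gives $\mathcal R(\eta_0)\le Cs/N$. The proof of Theorem 2.2 then gives

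$$E(\|v^o\|^2+\|v^o\|_N^2)\le C(1/n+s/N).$$

Let $\varepsilon>0$ be a small constant, chosen below. Write $x_l$ for the coordinate functions, with $x_0=1$. Consider the event on which $\mathcal E$ holds and each of

$$|\beta^o-\beta_0|_2,\qquad\|v^o\|_N,\qquad|\nabla L(\beta_0)|_\infty,\qquad\max_{j}\max_{0\le l,l'\le d}|\hat P_jYx_lx_{l'}-E\hat P_jYx_lx_{l'}|$$

is at most $\varepsilon\lambda$. Note that $|\nabla L(\beta_0)|_\infty\le\sum_j\{\max_l|W_j(x_l)|+\zeta_j\}$. By (A.7), (A.11) and Markov's inequality, this event has the probability stated in the theorem, provided the constant there is large enough in terms of $\varepsilon$. The bound $\Pr(\mathcal E^c)\le C/n$ is absorbed when $s\ge1$, because the signal condition gives $s\lambda\le B$.

If $s=0$, the same applies when $\lambda\le C_2$, for any fixed $C_2$. For larger $\lambda$ the conclusion holds surely: $|\nabla L|_\infty\le2J$, and the penalty equals $\lambda|\beta|_1$ on the ball once $\lambda>\max(B,2J)$.

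We now work on the good event. The remaining argument is deterministic and is of the type used by Zhang and Zhang (2012) and Loh and Wainwright (2017). Constants multiplying $\varepsilon$ do not depend on it.

*Step 3: curvature.* We have $|\beta^o-\beta_0|_1\le\varepsilon s\lambda<B/2$. Hence $\beta^o$ is interior to the ball. It is therefore an oracle estimator, and $\nabla L(\beta^o)$ vanishes on $S$.

The Hessian of $L$ is $N^{-1}$ times a sum of risk-set covariance matrices, one for each failure. By the Cauchy–Schwarz inequality and the upper bound in (A.5),

$$|\nabla L(\beta^o)|_\infty\le|\nabla L(\beta_0)|_\infty+C\|v^o\|_N\le C\varepsilon\lambda .$$

Let $\beta$ lie in the ball, and now put $\Delta=\beta-\beta^o$. For $v=\Delta^T\mathbf x$, the minimizing $\mu$ in the lower bound of (A.5) satisfies $|\mu|\le|\Delta|_1$. Conditions C and D thus give, throughout the ball,

$$\Delta^T\nabla^2L\,\Delta\ge c|\Delta|_2^2-C\varepsilon\lambda|\Delta|_1^2 .$$

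Moreover, $|\Delta|_1^2\le2s|\Delta|_2^2+2B|\Delta_{S^c}|_1$ and $s\lambda\le B$. By convexity and Taylor's formula, there is a constant $\gamma\in(0,1]$ such that, for all small enough $\varepsilon$,

$$\nabla L(\beta)^T\Delta\ge L(\beta)-L(\beta^o)\ge2\gamma|\Delta|_2^2-\gamma\lambda|\Delta_{S^c}|_1.\tag{A.12}$$

*Step 4: the global maximizer.* For $l\notin S$,

$$p_\lambda(|\beta_l|)\ge\gamma\lambda|\Delta_l|-\gamma\Delta_l^2 .$$

For $l\in S$, we have $|\beta_l^o|\ge(C-1)a\lambda$, where $C$ is the constant in the signal condition. The difference $p_\lambda(|\beta_l|)-p_\lambda(|\beta^o_l|)$ vanishes unless $|\beta_l|<a\lambda$. In that case it is at least $-a\lambda^2$, and $|\Delta_l|\ge(C-2)a\lambda$. For large $C$, the difference is therefore always at least $-\gamma\Delta_l^2$.

Adding these bounds to (A.12) gives

$$\mathcal L(\beta^o)-\mathcal L(\beta)\ge N\gamma|\Delta|_2^2 .$$

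So $\beta^o$ is the unique maximizer, and its support is $S$.

*Step 5: stationary points.* Consider the derivative of the penalty at $\beta$ in the direction $-\Delta$. A coordinate $l\notin S$ contributes

$$-p'_\lambda(|\Delta_l|)|\Delta_l|\le-\lambda|\Delta_l|+\Delta_l^2/(a-1).$$

A coordinate $l\in S$ contributes at most $p_\lambda'(|\beta_l|)|\Delta_l|\le\Delta_l^2/(a-1)$, because $|\beta^o_l|\ge a\lambda$. If $\beta$ is stationary, (A.12) gives

$$0\le\{(a-1)^{-1}-2\gamma\}|\Delta|_2^2-(1-\gamma)\lambda|\Delta_{S^c}|_1 .$$

For $a\ge1+1/\gamma$, this forces $\Delta=0$. ∎

**Proof of Theorem 3.2.** Here $\|\Delta^T\mathbf x\|^2=J|\Delta|_2^2$.

(i) Apply Step 3 of the proof of Theorem 2.3 to the segment from $0$ to $(B/2,0,\dots,0)^T$. This gives the lower bound $c/n$, which suffices when $d$ is below any fixed constant.

For larger $d$, we have $4s\le d$. By the sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10), there are at least $\exp\{cs\log(d/s)\}$ binary vectors of weight $s$ with pairwise Hamming distances at least $s/2$. Note that $\log(d/s)\ge\frac12\log d$. Multiply these vectors by $b=c'\sqrt{\log d/N}$. For small $c'$, their $\ell_1$ norms are at most $B/2$.

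With independent subjects, the pairwise divergences are at most $CNsb^2$, and the squared distances are at least $sb^2/2$. For small $c'$, Fano's inequality gives the lower bound $cs\log d/N$. Combining the two bounds proves (i).

(ii) The selector distinguishes $0$ from $(b,0,\dots,0)^T$ with errors tending to zero. Along any subsequence with $e^Bb\le1/2$, inequality (A.10) forces $nb^2\to\infty$. Along any subsequence with $e^Bb>1/2$, this follows from $n\to\infty$.

Finally, apply Fano's inequality to the $d$ vectors with a single entry $b$, with independent subjects. It gives $CNb^2+\log2\ge\{1-o(1)\}\log d$. Since $Nb^2\to\infty$, we obtain $Nb^2\ge c\log d$ for all large $n$. ∎
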